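# Exact state estimation in networked labeled finite-state automata

Claude

*Autonomous unpublished manuscript*

### A classification of all topologies when estimates are exchanged to completion between events

**Abstract.** We study a finite-state automaton watched by agents at the nodes of a directed network. Each agent has its own labeling function, sends its whole current-state estimate along its outgoing links, and draws every conclusion that its labels and incoming messages allow. Communication proceeds in synchronous rounds and is assumed to finish between consecutive events.

For every fixed network and every agent, we determine the cost of exact estimation in the worst case over automata and labeling functions. It is governed by one graph parameter, the *height* $h\in\{1,2,\dots,\infty\}$ of the agent. If $h$ is finite, an observer with $h$-fold exponentially many states is sufficient and necessary, and current-state opacity is $(h-1)$-EXPSPACE-complete. Deciding membership in the estimate along a given trace takes polynomial time for $h=1$ and is $\Sigma^p_{h-1}$-complete for $h\ge2$. If $h=\infty$, a finite observer need not exist, opacity is undecidable, and the membership problem is EXPTIME-complete.

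In particular, the last agent of a chain of $n\ge3$ agents needs a tower of $n-1$ exponentials. A link back to the first agent reduces the tower to one exponential. A link back to the second agent makes opacity undecidable.

## 1 Introduction

The setting of this paper is a *finite-state automaton* (FSA) $G$ and a *network of agents* who tell their neighbours which states they consider possible. To use such a report fully, the receiver has to work out what the sender would have reported on every other possible trace. That depends on what the sender heard from its own neighbours, and so on. Thus an agent interested only in the state of $G$ is forced into high-order inference. We ask how much memory this takes, and whether finite memory suffices at all.

Three agents already show the range of answers.

- In the chain $1\to2\to3$, agent 3 must keep track of the estimates that agent 1 might hold. Its observer has doubly exponential size.
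- With the extra link $3\to1$, every agent needs to remember just one subset of states.
- With the extra link $3\to2$ instead, there is an FSA for which no finite memory is enough.

Zhang, Han, Giua and Seatzu [1] introduced high-order observers for a sequence of $n$ agents who do not communicate, and gave an $n$-EXPTIME construction. Two non-communicating agents are also treated in [2, 3]. The conclusion of [1] singles out networks, in which agents infer the estimates of their upstream agents, as the main direction for further work. It does not fix a model. We choose a model in which estimates are the messages, and we classify all networks in it.

Several lines of work are close. Keroglou and Hadjicostis [5] let observation sites exchange estimates and fuse them by intersection. This is a finite-state rule, but it discards information (Example 3.2). Exchanges with exact inference go back to Geanakoplos and Polemarchakis [6] and, on networks, to Parikh and Krasucki [7]. Hązła, Jadbabaie, Mossel and Rahimian [8, 9] proved that Bayesian exchanges are hard in general and gave a polynomial algorithm for transitive networks. There the hidden state is static and the network is part of the input. Van der Meyden [10] showed that agents who act on perfect-recall knowledge need not be finite-state. Bozzelli, Maubert and Murano [4] proved tight tower bounds for logics of knowledge and time, where the height of the tower comes from the formula.

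Here the property is ordinary current-state opacity, and the height comes from the network. To our knowledge, no earlier work determines which networks admit finite exact observers, or their sizes. Our proofs borrow the step "compose with the automaton, then take the observer" from [1], the counter construction from Stockmeyer [12], and the encoding of computations by chains of indistinguishable histories from van der Meyden [11].

Section 3 formulates the framework and states the main result, Theorem 3.3. It is proved in three steps.

The first step (Section 4) treats height 1. There the current estimates summarize the whole past, even when the network has cycles.

The second step (Section 5) treats finite height. The difficulty in the lower bound is that an agent announces everything it knows about the state, so it appears to have nothing left to hide. We show that it can still hide knowledge about an upstream estimate that it does not hear, and that this costs one exponential at every further link.

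The third step (Section 6) treats infinite height. When such hidden knowledge reaches a cycle, a single exchange can simulate an alternating Turing machine.

## 2 Preliminaries

**Notation.** We write $\mathbb N=\{0,1,\dots\}$, use $\subset$ for non-strict inclusion, and denote the empty word by $\epsilon$. Put $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-EXPSPACE consists of the problems decidable in space $\exp_k(\mathrm{poly}(n))$, so $0$-EXPSPACE is PSPACE. The levels of the polynomial hierarchy are $\Sigma_k^p$, with $\Sigma_0^p=\mathrm P$.

An FSA is a quadruple $G=(Q,E,\delta,Q_0)$ with finite sets $Q$ of states and $E$ of events, a transition function $\delta:Q\times E\to2^Q$, and a nonempty set $Q_0\subset Q$ of initial states. We extend $\delta$ to words, to sets of states and to sets of words in the usual way. A *trace* is a word $s$ with $\delta(Q_0,s)\ne\emptyset$, and $L(G)$ is the set of traces. For a nondeterministic finite automaton (NFA) $B$ with accepting states, $L(B)$ is the accepted language.

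A *labeling function* is a map $\ell:E\to\Sigma\cup\{\epsilon\}$, extended to words letter by letter. The *classical estimate* after the observation $\alpha$ is
$$\mathcal M_\ell(G,\alpha)=\bigcup\{\delta(Q_0,s)\mid \ell(s)=\alpha\}.$$
The *observer*, that is, the powerset construction [15], updates this set label by label. The construction works equally well when labels are attached to transitions.

## 3 Networked estimation problems

### 3.1 The general framework

A *network* is a finite directed graph $(V,\to)$ without self-loops. Its vertices are the agents. If $j\to i$, we say that $i$ *hears* $j$. Let $\mathrm{Up}(i)$ be the set of agents from which there is a walk to $i$, including $i$ itself. Let $\mathrm{dist}(j,i)$ be the length of a shortest walk from $j$ to $i$, or $\infty$ if there is none. A *component* is a strongly connected component.

An *instance* consists of an FSA $G$ and a labeling function $\ell_i$ for each agent. The network and the instance are publicly known. Put
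$$\hat E_i=\{e\in E\mid \ell_j(e)\neq\epsilon\text{ for some }j\in\mathrm{Up}(i)\}.$$
An event in $\hat E_i$ alerts agent $i$, which then takes part in an *exchange* with rounds $r=0,1,\dots$. In each round it sends the set of states that it currently considers possible. It notices nothing of the other events.

**Definition 1.** The *record* $\rho_i(\epsilon)$ is empty. Let $se\in L(G)$ with $e\in E$.

If $e\notin\hat E_i$, then $\rho_i(se)=\rho_i(s)$ and $m_i^r(se)=\bot$ for all $r$, which means silence.

If $e\in\hat E_i$, the *partial record* and the *message* of $i$ in round $r$ are
$$\rho_i^r(se)=\Big(\rho_i(s),\ \ell_i(e),\ \big(m_j^{r'}(se)\big)_{j\to i,\ r'<r}\Big),$$
$$m_i^r(se)=\bigcup\Big\{\delta\big(Q_0,\,s'e'(E\setminus\hat E_i)^*\big)\ \Big|\ s'e'\in L(G),\ e'\in\hat E_i,\ \rho_i^r(s'e')=\rho_i^r(se)\Big\}.\tag{1}$$
The record $\rho_i(se)$ is $\rho_i(s)$ followed by the *entry* $\big(\ell_i(e),(m_j^r(se))_{j\to i,\,r\in\mathbb N}\big)$.

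The *estimate* of $i$ after a trace $s$ is
$$X_i(s)=\bigcup\{\delta(Q_0,s')\mid s'\in L(G),\ \rho_i(s')=\rho_i(s)\}.$$

For an agent that hears nobody, $X_i(s)$ is the classical estimate.

**Lemma 3.1.**

1. Definition 1 is well founded. The records, partial records and messages of $i$ depend only on the sequence of tuples $(\ell_j(e))_{j\in\mathrm{Up}(i)}$ for the events $e\in\hat E_i$ of the trace.
2. For $e\in\hat E_i$, the sets $m_i^r(se)$ decrease with $r$ and equal $X_i(se)$ for all large $r$.
3. If $j\to i$, then $\rho_i(s)$ determines $X_j(s)$, and $X_i(s)\subset X_j(s)$. If also $e\in\hat E_j$, then $m_i^{r+1}(se)\subset m_j^r(se)$. In particular, agents of one component have equal estimates.

*Proof.* (1) Treat the components in topological order. Agents of one component have the same set $\hat E_i$, and $\hat E_j\subset\hat E_i$ for $j\in\mathrm{Up}(i)$. Within a component, use induction on the number of events in $\hat E_i$, and then on $r$. Traces with equal partial records contain equally many such events, so formula (1) refers only to objects already defined. The same induction gives the stated dependence.

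(2) Consider the traces that end with their $t$-th event in $\hat E_i$. Equality of partial records partitions them, and the partition is refined as $r$ grows. By part 1 the number of classes is bounded. So the partition eventually becomes equality of records. Every trace with a record of length $t$ is one of these traces followed by events outside $\hat E_i$.

(3) By part 2, $X_j(s)$ is the limit of the last non-silent sequence of messages from $j$ in $\rho_i(s)$. If there is no such sequence, it is $X_j(\epsilon)$. Hence $\rho_i(s')=\rho_i(s)$ implies $\delta(Q_0,s')\subset X_j(s')=X_j(s)$. The inclusion for messages follows in the same way from formula (1). ∎

**Example 3.2.** Take the network $1\to2$ and the transitions $q_0\xrightarrow{e_1}q_1$, $q_0\xrightarrow{e_2}q_2$, $q_0\xrightarrow{e_3}q_2$. All events are observable. Agent 1 confuses only $e_1$ with $e_2$, and agent 2 confuses only $e_1$ with $e_3$. After $e_1$, both agents start from $\{q_1,q_2\}$, so intersection gives nothing. But after $e_3$, agent 1 would have sent $\{q_2\}$. Therefore $X_2(e_1)=\{q_1\}$.

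**Definition 2.** A *local observer* of $i$ is a deterministic automaton, possibly infinite, that reads entries and has two properties. Its state after $\rho_i(s)$ determines $X_i(s)$. For $e\in\hat E_i$, that state also determines $m_i^r(se)$, given $r$, $\ell_i(e)$ and the messages received in the earlier rounds of this exchange.

Thus we count only the memory that the agent keeps between exchanges. For a fixed network and a fixed agent $i$, we also consider two decision problems.

- **Opacity.** Given an instance and a set $Q_S\subset Q$ of secret states, is $X_i(s)\not\subset Q_S$ for every trace $s$?
- **Estimation.** Given an instance, a trace $s$ and a set $Y\subset Q$, is $Y\subset X_i(s)$?

For an agent that hears nobody, the first problem is classical current-state opacity, which is PSPACE-complete [16].

### 3.2 The height of an agent

**Definition 3.** An agent $i$ is *covered* if it hears at least one member of every component in $\mathrm{Up}(i)$ other than its own. The *height* of $i$ is $h(i)=1$ if all agents in $\mathrm{Up}(i)$ are covered. Otherwise,
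$$h(i)=2+\sup\{\text{lengths of walks from an uncovered agent to }i\}.$$
Walks may have length zero and may repeat agents. So $h(i)=\infty$ exactly when some walk from an uncovered agent to $i$ meets a cycle.

**Theorem 3.3.** Fix a network and an agent $i$ of height $h$, with the communication rule of Definition 1.

**(a)** Let $h<\infty$. There is a constant $c$ such that, in every instance, $i$ has a local observer with at most $\exp_h(c|Q|)$ states. There are instances with a fixed event set and arbitrarily large $|Q|$ in which every local observer of $i$ has at least $\exp_h(|Q|^{1/c})$ states. Opacity is $(h-1)$-EXPSPACE-complete. Estimation is in P if $h=1$, and is $\Sigma^p_{h-1}$-complete if $h\ge2$.

**(b)** Let $h=\infty$. In some instance, $i$ has no finite local observer. Opacity is undecidable. Estimation is EXPTIME-complete.

**Example 3.4.** All agents have height 1 in strongly connected networks, in networks whose links are all two-way, and in transitive networks. In the chain $1\to\dots\to n$ with $n\ge3$, the agents $3,\dots,n$ are uncovered, and $h(n)=n-1$. Adding $n\to1$ gives $h(n)=1$. Adding $n\to2$ instead gives $h(n)=\infty$.

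## 4 Height-1 estimation problems

Let $h(i)=1$. For a tuple $x=(x_j)_{j\in\mathrm{Up}(i)}$ of subsets of $Q$, we define sets $C_j^r$ and $\mu_j^r$ by recursion on $r$. If $e\notin\hat E_j$, put $\mu_j^r(x,e)=\bot$. Otherwise put
$$C_j^r(x,e)=\{e'\in\hat E_j\mid \ell_j(e')=\ell_j(e),\ \ \mu_k^{r'}(x,e')=\mu_k^{r'}(x,e)\text{ for all }k\to j,\ r'<r\},$$
$$\mu_j^r(x,e)=\delta\big(x_j,\ C_j^r(x,e)\,(E\setminus\hat E_j)^*\big).\tag{2}$$
These sets depend on $x$ only through its coordinates in $\mathrm{Up}(j)$. Write $X(s)=(X_j(s))_{j\in\mathrm{Up}(i)}$.

**Theorem 4.1.** Let $h(i)=1$. Then $m_j^r(se)=\mu_j^r(X(s),e)$ for all $j\in\mathrm{Up}(i)$ and all traces $se$, and these messages are constant from round $|V||E|$ on. The tuples $X(s)$ are the states of a local observer of $i$, and $X(se)$ is computable from $X(s)$ and $e$ in polynomial time.

*Proof.* Let $j\in\mathrm{Up}(i)$. Since $j$ is covered, Lemma 3.1(3) shows that $\rho_j(s)$ determines $X_k(s)$ for every $k\in\mathrm{Up}(j)$.

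We prove the formula by induction on $r$, for all traces at once. Let $e\in\hat E_j$. If $\rho_j(s')=\rho_j(s)$, then $X(s')$ and $X(s)$ agree on $\mathrm{Up}(j)$. By induction, $m_k^{r'}(s'e')=\mu_k^{r'}(X(s),e')$ for $k\to j$ and $r'<r$. Consequently,
$$\rho_j^r(s'e')=\rho_j^r(se)\iff \rho_j(s')=\rho_j(s)\ \text{ and }\ e'\in C_j^r(X(s),e).$$
Substituting this into (1) gives (2).

For fixed $x$, the sets $C_j^r(x,\cdot)$ partition $\hat E_j$, and the partitions are refined as $r$ grows. If none changes from $r$ to $r+1$, then $\mu^{r+1}=\mu^r$, and none changes afterwards. There are at most $|V||E|$ proper refinements. This gives the bound on rounds and the polynomial update.

Finally, $i$ can compute $C_i^r$ from $X(s)$, its label and the messages it has received. This gives its own messages and the new estimate of its component. It reads the new estimate of each other upstream component from the messages of a member that it hears. ∎

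This observer has at most $2^{|V||Q|}$ states, and at most $2^{|Q|}$ in a strongly connected network. Estimation is in P. A violation of opacity can be found by guessing a run while storing only its current state and $X(s)$. So Opacity is in PSPACE by Savitch's theorem.

## 5 Finite-height estimation problems

### 5.1 The upper bounds

**Theorem 5.1.** The upper bounds of Theorem 3.3(a) hold for every finite height.

*Proof.* We use induction on $h$, with three additional claims for agents of height $h$:

- their messages are constant from round $|V||E|+h-1$ on;
- the transitions and outputs of the constructed observer are computable in time $\exp_{h-1}(\mathrm{poly})$;
- membership of a state in a message on a given trace is in $\Sigma^p_{h-1}$.

Section 4 covers $h=1$. Let $2\le h(i)=h<\infty$. Then $i$ lies on no cycle. So $U=\mathrm{Up}(i)\setminus\{i\}$ contains every agent heard by a member of $U$. All members of $U$ have height at most $h-1$, because a walk to one of them extends to a longer walk to $i$. The messages of $i$ become constant at most one round after those of $U$, which proves the first claim.

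From the states of the local observers of $U$ and an event $e$, we can compute all messages of $U$ round by round, and then the next states. These observers therefore form a deterministic automaton $\mathcal D$ over $E$. Let $\xi(s)$ be its state after a trace $s$.

Take the reachable product of $G$ and $\mathcal D$. Label a transition on $e$ by the entry that $i$ receives if $e\in\hat E_i$, and by $\epsilon$ otherwise. After reading $\rho_i(s)$, the observer of this product is in the state
$$\{(q,\xi(s'))\mid \rho_i(s')=\rho_i(s),\ q\in\delta(Q_0,s')\}.\tag{3}$$
Its projection to $Q$ is $X_i(s)$. To obtain $m_i^r$, follow those transitions from (3) whose entries agree with the label and the messages received so far, close under $\epsilon$-transitions, and project to $Q$. So this is a local observer.

If each observer in $U$ has at most $M=\exp_{h-1}(O(|Q|))$ states, the new one has at most $2^{|Q|M^{|V|}}=\exp_h(O(|Q|))$ states. The product, and hence one transition of the new observer, can be computed in time $\exp_{h-1}(\mathrm{poly})$. To refute opacity, guess a run of the product while maintaining (3). By Savitch's theorem, Opacity is in $(h-1)$-EXPSPACE.

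With a $\Sigma^p_{h-2}$ oracle, the record of $i$ on a given trace can be computed in polynomial time, since only polynomially many rounds matter. To certify $q\in X_i(s)$, guess a run to $q$ and compare its record with $\rho_i(s)$. By Lemma 3.1(1), cycles of events outside $\hat E_i$ can be deleted, so a run of length at most $(|s|+1)|Q|$ suffices. The same argument applies to messages, and to all $q\in Y$ together. This gives the $\Sigma^p_{h-1}$ bounds. ∎

**Remark 1.** These observers also compute high-order estimates, in the sense of [1], about upstream agents. Let $j_1,\dots,j_n$ be agents with $j_k\in\mathrm{Up}(j_{k+1})$ and $h(j_n)<\infty$. Put
$$\mathcal M_1(s)=X_{j_1}(s),\qquad \mathcal M_{k+1}(s)=\{\mathcal M_k(s')\mid\rho_{j_{k+1}}(s')=\rho_{j_{k+1}}(s)\}.$$
By construction, the observer state of $j_{k+1}$ determines the set of possible observer states of $j_k$. By induction, the observer state of $j_n$ determines $\mathcal M_n(s)$. So a tower of height $h(j_n)$ suffices for every order $n$.

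### 5.2 Test automata

All lower bounds use one family of instances, built from the following data.

- An agent $a$, with component $S$.
- A set of *active* agents that contains $a$ and no other member of $\mathrm{Up}(a)$. The remaining agents are *passive*.
- For each active $j$, an alphabet $\Gamma_j$ and a set of *modes* $\Phi_j\subset\{\mathsf{ask},\mathsf{yes},\mathsf{idle}\}$ containing $\mathsf{ask}$. We require $\mathsf{idle}\in\Phi_a$.
- An NFA $B$ over $\Gamma_a$.
- A finite set $P$ of *tests*. A test $p$ involves two distinct active agents $j,k$. It has a relation $R_p\subset\Gamma_j\times\Gamma_k$ in which every letter on either side is related to some letter on the other. Each test is declared *strict* or *lenient*.

If $P\neq\emptyset$, we also fix an active agent $d\ne a$ such that $a\in\mathrm{Up}(d)$ and **$d$ hears no member of $S$**. Only $d$ may share a test with $a$.

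**Events and labels.** There are two start events $\sigma,\sigma'$, letter events $\gamma\in\prod_j\Gamma_j$, and mode events $\varphi\in\prod_j\Phi_j$. Every agent observes every event and recognizes which of the three kinds it is. An active agent $j$ also sees $\gamma_j$ and $\varphi_j$. Exactly the agents outside $\mathrm{Up}(a)$ distinguish $\sigma$ from $\sigma'$. Labels carry no other information.

**States and transitions.** The states are an initial state $q_0$, a state $*$, the tests, the states of $B$, and
$$F=\{f_*,f_0\}\cup\{f_p\mid p\in P\}.$$

1. From $q_0$, the event $\sigma$ leads to $*$ and to every test. The event $\sigma'$ leads to the initial states of $B$.
2. On $\gamma$, the state $*$ loops. A test $p$ loops if the letters of its agents are related by $R_p$. The states of $B$ move as on $\gamma_a$.
3. On $\varphi$, the state $*$ goes to $f_*$. It also goes to $f_0$ if $a$ is idle, and to $f_p$ if $p$ is lenient and one of its agents is idle.
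4. On $\varphi$, a test $p$ goes to $f_p$ if both its agents have mode $\mathsf{ask}$.
5. On $\varphi$ with $\varphi_a\ne\mathsf{yes}$, each accepting state of $B$ goes to every state of $F\setminus\{f_*\}$.

A *profile of length $t$* is a trace $z=\sigma\gamma^1\cdots\gamma^t\varphi$. It gives each active agent $j$ an *input* $(y_j,\varphi_j)$ with $y_j\in\Gamma_j^t$. Because of the state $*$, every combination of inputs of equal length is a profile.

A profile *passes* $p$ if both agents of $p$ have mode $\mathsf{ask}$ and their words are related letter by letter, or if $p$ is lenient and one of its agents is idle. Thus
$$\delta(q_0,z)=\{f_*\}\cup\{f_0\mid a\text{ is idle in }z\}\cup\{f_p\mid z\text{ passes }p\}.$$
After a profile, an agent outside $\mathrm{Up}(a)$ considers only profiles of the same length possible.

Let $j\notin\mathrm{Up}(a)$. An active agent $k$ is *hidden from $j$* if $k\notin\{j,a\}$, or if $k=a$ and $j=d$. Every test has an agent hidden from $j$, since only $d$ shares tests with $a$.

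**Lemma 5.2.**

1. In every round, $a$ sends its classical estimate. In the last exchange of a profile, this contains $f_0$ exactly when $a$ is idle, or has mode $\mathsf{ask}$ and $y_a\in L(B)$. The messages of agents in $\mathrm{Up}(a)$ depend only on the labels of $a$. On a profile, those of agents in $\mathrm{Up}(a)\setminus S$ depend only on its length.
2. Before the last event of a profile, every agent outside $\mathrm{Up}(a)$ always sends $P\cup\{*\}$. Hence all messages before the last event depend only on $y_a$, and those received by $d$ depend only on the length.
3. Let two profiles differ only in the input of one agent $k$, and only in its mode if $k=a$. Let $j\ne k$. In round $r$ of the last exchange, $j$ has the same partial record on both profiles if either $k$ sent the same messages in the earlier rounds, or $r<\mathrm{dist}(k,j)$.

*Proof.* (1) The agents in $\mathrm{Up}(a)\setminus\{a\}$ see only the kind of each event, which $a$ sees too. By Lemma 3.1(1), the partial record of $a$ carries exactly the information in its labels. The assertions follow from this lemma and the list of transitions.

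(2) Use induction on the length of the prefix and on the round. Let $j\notin\mathrm{Up}(a)$. It has seen $\sigma$, so its message contains $*$ and lies in $P\cup\{*\}$.

By part 1 and induction, the partial record of $j$ depends only on its own word, if it has one, and on $y_a$. For $j=d$ it does not depend on $y_a$. So the word of an agent hidden from $j$ can be changed without $j$ noticing. Given a test $p$, change the word of a hidden agent of $p$ so that it is related to the word of the other agent. The new prefix reaches $p$, so $p$ is in the message.

(3) By part 2, all messages before the last event agree. The claim follows by induction on $r$, simultaneously for all $j\neq k$, because a message is a function of the sender's partial record. ∎

**Lemma 5.3.** Let two profiles $z,z'$ differ only in the first $N$ letters of the word of an active agent $i$. If a local observer of $i$ is in the same state after their first $N+1$ events, then $X_i(z)=X_i(z')$.

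*Proof.* If $i=a$, the state determines the classical estimate, and the remaining labels agree.

Let $i\ne a$. By Lemma 5.2(2), the entries for the remaining letter events agree. So the observer is in the same state before the last event. Suppose $i$ sends equal messages in the rounds before $r$. By Lemma 5.2(3), it receives equal messages in those rounds, so it sends equal messages in round $r$. Induction and Lemma 3.1(2) finish the proof. ∎

### 5.3 The lower bounds

An *$h$-chain* consists of alphabets $\Gamma_1,\dots,\Gamma_h$, surjections $\pi_k:\Gamma_k\to\Gamma_{k+1}$ extended to words, and an NFA $B$ over $\Gamma_1$. It defines
$$L_1=\Gamma_1^*\setminus L(B),\qquad L_{k+1}=\Gamma_{k+1}^*\setminus\pi_k(L_k).$$
The next lemma is a form of Stockmeyer's lower bounds [12]. We include a proof of the version we need.

**Lemma 5.4.** Fix $h\ge1$.

1. For every $m\ge1$, there are $N\ge\exp_{h-1}(m)$ and an $h$-chain with $\Gamma_h=\{0,1\}$ such that, for $\alpha,\beta\in\{0,1\}^N$, we have $\alpha\beta\in L_h$ exactly when $\alpha=\beta$. The alphabets do not depend on $m$, and $B$ has size polynomial in $m$.
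2. Deciding whether $L_h=\emptyset$ is $(h-1)$-EXPSPACE-hard.
3. For $h\ge2$, deciding whether $y\notin L_h$, given the chain and $y$, is $\Sigma^p_{h-1}$-hard.

*Proof.* We use monadic second-order formulas on words, with a constant number of variables. Each variable is coded by a binary track, and positions are coded as singletons.

Call a formula *basic* if a deterministic automaton for it can be built in time polynomial in $m$. Every fixed formula is basic, and so is $y=x+m$. Fixed Boolean combinations of basic formulas are basic.

Let $\exists_k$ and $\forall_k$ be the classes of formulas with $k$ alternating blocks of set quantifiers, beginning with the indicated quantifier, before a basic formula. A $\forall_h$ formula can be written as $\neg\exists Z_h\neg\exists Z_{h-1}\cdots\neg\exists Z_1\psi$ with $\psi$ basic. It defines the language $L_h$ of a chain in which $B$ recognizes $\exists Z_1\psi$ and $\pi_k$ erases the tracks $Z_{k+1}$.

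Put $N_0=m$ and $N_{k+1}=N_k2^{N_k}$. We construct an $\exists_{k+1}$ formula $D_k(x,y)$ that expresses $y=x+N_k$. The formula $D_0$ is basic. The formula $D_{k+1}(x,y)$ says that there are sets $H,J$ and a position $x'$ with the following properties.

- We have $D_k(x,x')$, $x'\le y$, $y\in H$, $H\cap[x,x')=\{x\}$ and $J\cap[x,x')=\emptyset$.
- When $[x,y)$ is cut into blocks starting at the elements of $H$, the last block, and no other, is contained in $J$.
- For all $n\ge x$ and $n'\le y$ with $D_k(n,n')$, we have $n\in H\iff n'\in H$. If moreover $n'<y$, then $n$ and $n'$ differ in membership of $J$ exactly when all earlier positions in the block of $n$ belong to $J$.

These conditions say that all blocks have length $N_k$ and that $J$ spells $0,1,\dots,2^{N_k}-1$ in them, least significant bit first. So they express $y=x+N_{k+1}$. They form a conjunction of $\exists_{k+1}$ and $\forall_{k+1}$ formulas, so $D_{k+1}$ is in $\exists_{k+2}$. Put $N=N_{h-1}$.

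(1) Use the $\forall_h$ formula saying that positions $x,y$ with $D_{h-1}(x,y)$ carry equal letters.

(2) Take a deterministic one-tape machine working in space $\exp_{h-1}(\mathrm{poly})$, and an input word. Choose $m$, polynomial in the input length, so that all configurations fit into $N$ cells with two unvisited blank cells at each end. In the concatenation of successive configurations, the letter at $x+N$, for $x\geq 2$, is a fixed function of the letters at $x-1,x,x+1$.

This rule is a $\forall_h$ condition. That the word begins with the initial configuration and one more blank is an $\exists_h$ condition. That an accepting state occurs is basic. Their conjunction is in $\exists_{h+1}$, and it is satisfiable exactly when the machine accepts. Moving the outermost block into the alphabet leaves a $\forall_h$ formula. The claim follows because the space class is closed under complement.

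(3) By [13], it is $\Sigma^p_{h-1}$-hard to decide the truth of formulas
$$\exists x_{h-1}\neg\exists x_{h-2}\cdots\neg\exists x_1\neg\chi,$$
where each $x_k$ is a block of $t$ Boolean variables and $\chi$ is in disjunctive normal form. Let $\Gamma_k=\{0,1\}^{h-k}$ carry the tracks $x_k,\dots,x_{h-1}$, and let $\pi_k$ erase $x_k$. Let $B$ guess a term of $\chi$ and check it. The formula is true exactly when the unique word of length $t$ over $\Gamma_h$ is outside $L_h$. ∎

We now make the network evaluate a given $h$-chain, where $h=h(i)<\infty$.

If $h=1$, put $a=v_1=i$. Otherwise choose a walk $d=v_2\to\dots\to v_h=i$ from an uncovered agent $d$. Choose $a=v_1$ in a component upstream of $d$, other than that of $d$, of which $d$ hears no member. Since $h$ is finite, none of $v_2,\dots,v_h$ lies on a cycle. In particular, $v_l\notin\mathrm{Up}(v_k)$ for $l>k$.

The active agents are $v_1,\dots,v_h$. Agent $v_k$ has the alphabet $\Gamma_k$ and all three modes, except that $v_h$ lacks $\mathsf{yes}$. For $k<h$ there is a lenient test $p_k$ between $v_k$ and $v_{k+1}$, whose relation is the graph of $\pi_k$. Write $f_k=f_{p_k}$.

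An input of $v_k$ is *good* if its mode is $\mathsf{yes}$, or if its mode is $\mathsf{ask}$ and its word is in $L_k$. A profile is *$k$-good* if the inputs of $v_1,\dots,v_k$ are good.

**Lemma 5.5.** For each $k\le h$ there is a number $T_k$ such that the following hold for all profiles $z$ and rounds $r$.

- **(A)** $f_{k-1}\notin m_{v_k}^r(z)$ if and only if $z$ is $k$-good and $r\ge T_k$.
- **(B)** The set $m_{v_k}^r(z)\setminus\{f_{k-1}\}$ is unchanged when the input of $v_k$ is replaced by another of the same length.

*Proof.* For $k=1$, Lemma 5.2(1) gives (A) with $T_1=0$. The message of $a$ always contains $f_*$. It also contains every $f_l$ with $l\ge1$, because $v_{l+1}$ may be idle. This gives (B).

*Proof of (B) for $k\ge2$.* By Lemma 3.1(1), the messages received by $v_k$ depend only on the inputs of $v_1,\dots,v_{k-1}$. So the profiles that $v_k$ considers possible in round $r$ form a product. Its own input is fixed, the inputs of $v_{k+1},\dots,v_h$ are arbitrary, and those of $v_1,\dots,v_{k-1}$ range over a set $A$ that does not depend on its own input.

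The message therefore contains $f_*$ and every $f_l$ with $l\ge k$. The presence of $f_l$ with $l\le k-2$ depends only on $A$.

*Proof of (A), from $k$ to $k+1$.* Let $j=v_{k+1}$. We first find $T$ with two properties.

- **(C1)** If $z$ is not $k$-good or $r<T$, then making $v_k$ idle does not change $\rho_j^r(z)$.
- **(C2)** If $z$ is $k$-good and $r\ge T$, then every profile with the partial record $\rho_j^r(z)$ is $k$-good. Moreover, replacing the input of $v_k$ by any good input of the same length does not change $\rho_j^r(z)$.

If $k\ge2$, then $j$ hears $v_k$. By (A), (B) and Lemma 5.2(3), $T=T_k+1$ works.

If $k=1$, then $j=d$. Put $T=\mathrm{dist}(a,d)$, and let $b\to d$. If $b\in\mathrm{Up}(a)$, then $b\notin S$, so the messages of $b$ depend only on the length.

Otherwise, $\mathrm{Up}(b)$ contains no active agent except possibly $a$. So $m_b^r(z)$ contains $f_*$ and all $f_l$ with $l\ge1$. If $z$ is not 1-good or $r<\mathrm{dist}(a,b)$, then by Lemma 5.2(3) agent $b$ does not notice when $a$ is made idle. In that case $f_0\in m_b^r(z)$. If $z$ is 1-good and $r\ge\mathrm{dist}(a,b)$, then $f_0\notin m_b^r(z)$ by Lemma 3.1(2) and (3).

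Together with Lemma 5.2(2), this shows that everything $d$ receives depends only on the length and on whether $z$ is 1-good. The two cases agree before round $T-1$ of the last exchange. They differ in round $T-1$, because the predecessor of $d$ on a shortest walk from $a$ lies outside $\mathrm{Up}(a)$; otherwise it would lie in $S$. This proves (C1) and (C2).

In case (C1), the profile with $v_k$ idle passes $p_k$, so $f_k\in m_j^r(z)$.

In case (C2), $f_k\in m_j^r(z)$ exactly when some good input of $v_k$ passes $p_k$ together with the input of $j$. Good inputs are not idle. So this always happens if $j$ is idle, and never if $j$ has mode $\mathsf{yes}$. If $j$ has mode $\mathsf{ask}$, it happens exactly when $y_j\in\pi_k(L_k)$. Hence $f_k$ is absent exactly when the input of $j$ is good. This is (A) with $T_{k+1}=T$. ∎

*Proof of Theorem 3.3(a).* The upper bounds are Theorem 5.1.

If $z$ is $h$-good, then $f_{k-1}\notin X_{v_k}(z)\supset X_i(z)$ for every $k\le h$. So $X_i(z)=\{f_*\}$. For every other profile, $f_{h-1}\in X_i(z)$. A trace that is not a profile reaches a state other than $f_*$.

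For $y\in\Gamma_h^*$, let $z^y$ be the profile that gives $i$ the input $(y,\mathsf{ask})$, and gives each other active agent the mode $\mathsf{yes}$ and a fixed letter repeated. Then
$$f_{h-1}\in X_i(z^y)\iff y\notin L_h.\tag{4}$$

It follows that the instance is opaque for $Q_S=\{f_*\}$ exactly when $L_h=\emptyset$. Lemma 5.4(2) gives the hardness of Opacity. Lemma 5.4(3) and (4) give the hardness of Estimation.

Finally, take the chain of Lemma 5.4(1). For distinct $\alpha,\beta\in\{0,1\}^N$, we have $X_i(z^{\alpha\alpha})\ne X_i(z^{\beta\alpha})$ by (4). By Lemma 5.3, every local observer has at least $2^N\ge\exp_h(m)$ states. The event set is fixed, and $|Q|$ is polynomial in $m$. ∎

## 6 Infinite-height estimation problems

### 6.1 An exchange that simulates an alternating machine

Let $M$ be an alternating Turing machine that works within the cells of its input and accepts $K\subset\{0,1\}^+$. We may assume that each non-halting configuration has one or two successors. We may also assume that the initial state is existential and that the first step only changes the state, deterministically.

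On inputs of length $t$, encode configurations as words of length $t$ over an alphabet $\Delta$ with three tracks:

- a read-only copy of the input;
- the tape, with the head and the state;
- a $t$-digit clock.

Choose the base of the clock so that it can count beyond the number of unclocked configurations. Let $c_0(x)$ be the initial configuration on $x$, with clock zero.

A triple $(c,c',c'')$ of configurations of equal length is a *move* in each of the following cases:

- $c$ is existential and $c'=c''$ is a successor of $c$;
- $c$ is universal and $\{c',c''\}$ is its set of successors;
- $c$ is in an accepting halting state and $c'=c''=c_0(x)$, where $x$ is the input track of $c$.

In the first two cases the clock increases by one, and overflow is forbidden. The moves form a regular language over $\Gamma=\Delta^3$. Let $B$ be an NFA for it, constructed from $M$. Let $\iota(x)$ be the unique move from $c_0(x)$. Its letter at a given position depends only on that position, on $|x|$, and on the letter of $x$ there.

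Now let $h(i)=\infty$. There are an uncovered agent $d$ and distinct agents $w,u$ of one component, with $d\in\mathrm{Up}(w)$ and $w\in\mathrm{Up}(i)$. Choose $a$ for $d$ as in Section 5.3. The agents $d,w,u,i$ lie outside $\mathrm{Up}(a)$. Apart from $w\ne u$, they may coincide.

Make $a,d,w,u,i$ active, all with alphabet $\Gamma$. Agent $a$ has the modes $\mathsf{ask}$ and $\mathsf{idle}$, and the others have only $\mathsf{ask}$. Use the following strict tests:

- an equality test between $a$ and $d$;
- an equality test between every two distinct agents among $d,w,u,i$;
- two *shift tests* between $w$ and $u$, requiring the first configuration of $y_u$ to equal the second, respectively the third, configuration of $y_w$.

Each of these is a letter-by-letter relation of the kind required in Section 5.2.

**Lemma 6.1.**

1. If every word of a profile $z$ belongs to $\{\iota(x)\mid x\in K\}$, then $X_i(z)=F$.
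2. If $X_i(s)=F$, then $s$ is a profile, and its word $y_i$ is a move whose input track belongs to $K$.

*Proof.* (1) Let $t$ be the length of $z$. For each $x\in K$ of length $t$, fix an accepting computation tree in which the clock does not overflow. Let $Z$ be the set of configurations in these trees, and let $W$ be the set of moves with all three configurations in $Z$. Then $W$ contains $\iota(x)$ for all these $x$.

Every $c\in Z$ occurs in each of the three positions of some move of $W$. Indeed, an inner node moves to its children, a leaf moves to the root, and the last two positions of a move can be swapped. Hence, for every test, each word of $W$ on either side is related to some word of $W$ on the other side.

Consider all profiles whose words lie in $W$, with either mode of $a$. We show by induction on $r$ that, on all of them, every agent sends $F$ in round $r$ of the last exchange.

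Since $y_a\in L(B)$, agent $a$ sends $F$. By Lemma 3.1, so does every agent in $\mathrm{Up}(a)$.

Let $j\notin\mathrm{Up}(a)$. By induction and Lemma 5.2(2), its partial record is unchanged if we switch the mode of $a$, or replace the word of an agent hidden from $j$ by another word of $W$. Making $a$ idle shows that $f_0$ is in its message. Given a test $p$, give $a$ the mode $\mathsf{ask}$. Then give a hidden agent of $p$ a word of $W$ related to the word of the other agent. The resulting profile passes $p$, so $f_p$ is in the message. So is $f_*$, and the message is $F$.

(2) Agent $i$ recognizes $\sigma$ and the kind of every event. Since $f_*\in X_i(s)$, the trace $s$ is a profile.

For each active $j\ne a$, let $W_j$ be the set of words that $j$ has in profiles $z$ with $X_j(z)=F$. Put $W_a=L(B)$. We claim:

> If $j\ne a$ shares a test $p$ with some $k\in\mathrm{Up}(j)$, then every word of $W_j$ is related by $p$ to a word of $W_k$.

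Let $X_j(z)=F$. Since $f_p\in X_j(z)$, some profile $z'$ with $\rho_j(z')=\rho_j(z)$ passes $p$. Agent $j$ has the same word in $z'$ as in $z$. Moreover $F=X_j(z')\subset X_k(z')$, so $X_k(z')=F$. If $k\ne a$, the word of $k$ in $z'$ therefore lies in $W_k$. If $k=a$, then $a$ has mode $\mathsf{ask}$ because $p$ is strict, and $f_0\in X_a(z')$ forces its word into $L(B)$. This proves the claim.

The equality tests now give
$$W_i\subset W_w,\qquad W_u\subset W_w\subset W_d\subset L(B).$$
Let $Z'$ be the set of first configurations of moves in $W_w$. By the shift tests and $W_u\subset W_w$, the second and third configurations of these moves also lie in $Z'$.

By downward induction on the clock, every member of $Z'$ is the root of an accepting computation tree. Start from the move $y_i$, with input track $x$, and keep following moves of $W_w$. The input track never changes, and the clock cannot increase forever. So we reach an accepting configuration, and then $c_0(x)$. Hence $c_0(x)\in Z'$, and $x\in K$. ∎

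### 6.2 Observers and estimation

**Theorem 6.2.** If $h(i)=\infty$, then in some instance $i$ has no finite local observer, and Estimation is EXPTIME-complete.

*Proof.* Take $K=\{\alpha\alpha\mid\alpha\in\{0,1\}^+\}$. For $|x|=2N$, let $z^x$ be the profile that gives $i$ the word $\iota(x)$ and every other active agent the word $\iota(0^{2N})$, with all modes $\mathsf{ask}$. By Lemma 6.1, $X_i(z^x)=F$ exactly when $x\in K$. Apply Lemma 5.3 to $z^{\alpha\alpha}$ and $z^{\beta\alpha}$ for distinct $\alpha,\beta\in\{0,1\}^N$. A local observer has at least $2^N$ states for every $N$.

Alternating polynomial space equals EXPTIME [14]. By padding, we may therefore choose $M$ so that $K$ is EXPTIME-complete. A profile $z$ in which all words are $\iota(x)$ satisfies $F\subset X_i(z)$ exactly when $x\in K$. So Estimation is EXPTIME-hard.

For the upper bound, follow the recursion of Lemma 3.1 explicitly. For $j\in\mathrm{Up}(i)$, it suffices to consider the projections of traces to $\hat E_j$ of length at most $|s|$. There are exponentially many. For each, the set of states reached by traces with that projection is computable in polynomial time.

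Fix a component and a length, and maintain the partitions of these words by partial records. Once the messages from earlier components are constant, every round either refines a partition or ends the changes for good. So exponentially many rounds suffice, and each takes exponential time. ∎

### 6.3 Current-state opacity

Lemma 6.1 detects $K\neq\emptyset$ through a large estimate, whereas opacity is violated by a small one. One more event converts the former into the latter. The secret will be the parity of several bits, and an agent will reveal all its bits exactly when its estimate is $F$.

**Theorem 6.3.** If $h(i)=\infty$, then Opacity is undecidable.

*Proof.* Agent $i$ hears some agent $j$ of infinite height. Build the instance of Section 6.1 for $j$ in place of $i$. By Lemma 6.1, $F$ occurs as an estimate of $j$ exactly when $K\ne\emptyset$. Emptiness of linear bounded automata is undecidable.

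Add events $(b,\kappa)$ with $b\in\{0,1\}^F$ and $\kappa\in\{0,1,\diamond\}$. All agents recognize these events as new. Agent $j$ also sees $b$, and agent $i$ also sees $\kappa$. Add the states $o_0,o_1$ and $F\times\{0,1\}$, with the transitions
$$f_*\xrightarrow{(b,\kappa)}o_{(\kappa+\sum_f b_f)\bmod 2}\quad(\kappa\in\{0,1\}),\qquad\quad f\xrightarrow{(b,\diamond)}(f,b_f)\quad(f\in F).$$
Messages and estimates on the old traces are unchanged. Let $Q_S=\{o_0\}$.

*Suppose that $X_j(s)=F$ for some $s$.* Then $s$ is a profile. After $s(\mathbf 0,0)$, the message of $j$ in round 0 contains $(f,0)$ for every $f\in F$. Such a message is possible only if $b=\mathbf 0$. Agent $i$ hears it and sees $\kappa=0$. Its estimate is $\{o_0\}$, so opacity fails.

*Suppose that $F$ is never an estimate of $j$.* For a trace $s(b,\kappa)$, let $f(s)$ be the first element of $F\setminus X_j(s)$ in a fixed order. Define two involutions on the traces that end with a new event:

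- $\theta$ flips the bit $b_{f(s)}$;
- $\eta$ exchanges $\kappa=0$ and $\kappa=1$, and fixes $\kappa=\diamond$.

Let $\tau$ exchange $o_0$ and $o_1$ and fix all other states. Both involutions change the set of reached states by $\tau$. For $\theta$ with $\kappa=\diamond$, this holds because $f(s)\notin\delta(q_0,s)$.

We show by induction on $r$ that all messages in round $r$ of the new exchange are invariant under $\tau$, and are unchanged when $\theta$ or $\eta$ is applied to the trace. Assume this for the earlier rounds, and let $k$ be an agent.

Both $\theta$ and $\eta$ permute the classes of traces with equal partial record $\rho_k^r$. For $\theta$ and $k=j$, this uses that $\rho_j(s)$ determines $f(s)$. Hence, for every trace $s'$ ending with a new event,
$$m_k^r(\theta s')=\tau\big(m_k^r(s')\big)=m_k^r(\eta s').$$
If $k\ne j$, then $\theta$ fixes every class. If $k\ne i$, then $\eta$ fixes every class. Since $i\neq j$, one of these applies, so $\tau(m_k^r(s'))=m_k^r(s')$. This completes the induction.

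Thus every estimate of $i$ that contains $o_0$ also contains $o_1$. Estimates are nonempty, so the instance is opaque.

We have shown that the instance is opaque exactly when $K=\emptyset$. ∎

Theorems 6.2 and 6.3 prove Theorem 3.3(b).

## 7 Conclusion

For agents who exchange exact current-state estimates to completion between events, one graph parameter determines the worst-case tower height of a local observer and the complexity of opacity and estimation. If every agent hears a member of each other component upstream of it, the current estimates summarize the past and can be updated in polynomial time. An agent that misses such a component needs a second exponential, and each further link adds another. If a cycle follows, finite observers need not exist.

The lower bounds use nondeterministic automata and general labeling functions. Our results do not classify instances restricted to projections, networks in which prescribed agents have no sensors, or protocols with a bounded number of rounds per event.
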